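\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\begin{document}

\title{From Asymptotic to Fixed-time Stability\\ by a Length Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of Garg's theorem that a vector field with a dissipative Jacobian becomes fixed-time stable when it is scaled by powers of its norm. The proof rests on one observation: the norm of the field drops at least in proportion to the distance traveled, whatever the speed. Integrating this inequality gives stability, convergence and the settling time, with no appeal to a Lyapunov theorem, a comparison lemma or an invariance principle. The same lines prove Garg's companion theorem on gradient fields, and show that the growth and gradient assumptions can be dropped. Separately, we show that every globally asymptotically stable system has a fixed-time stable scaling, although the scaled field may have to be unbounded near the equilibrium.
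\end{abstract}

\section{Introduction}
A finite-time stable (FTS) equilibrium is reached exactly by every trajectory \cite{bhat2000}, and a fixed-time stable (FxTS) one is reached by a deadline common to all initial conditions \cite{polyakov2012}. Such guarantees are attractive in control and optimization, where the system at hand is often only globally asymptotically stable (GAS).

Can they be obtained by changing nothing but the speed along the orbits? For gradient flows, normalization was shown to give FTS in \cite{cortes2006}, and a scaling with two powers was shown to give FxTS in \cite{garg2021}. Proximal dynamics were treated in \cite{garg2023}, globally Lipschitz exponentially stable systems in \cite{ozaslan2024}, and non-monotone variational inequalities in \cite{arefizadeh2026}. Our subject is the main theorem of Garg \cite[Theorem 4]{garg2026}: under a spectral condition on the symmetric part of the Jacobian of $f$, the system $\dot x=f(x)$ is GAS and its two-power scaling is FxTS. The proof there differentiates $\|f\|^2$ along both systems, and then relies on Lyapunov's global stability theorem and on the fixed-time lemma of \cite{polyakov2012}. A companion result for gradient fields \cite[Theorem 5]{garg2026} has a separate proof, through a second-order non-smooth invariance principle. The related proofs in \cite{ozaslan2024,arefizadeh2026} also pass through a fixed-time Lyapunov lemma.

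The ideas that we use are classical. Differentiating the norm of the field is Krasovskii's method \cite{krasovskii1963} (see also \cite{markus1960}), and we share this first step with \cite{garg2026}. Deducing convergence from the length of an orbit goes back at least to {\L}ojasiewicz \cite{loja1984}, and Bhat and Bernstein \cite{bhat2010} developed it into tests for stability. The authors in \cite{murray2019} analyze normalized gradient flow as an arc-length parametrization.

This note makes two contributions. The first, and main, one is a proof of both theorems of \cite{garg2026} from a single inequality between $\|f\|$ and arc length. It uses only calculus and the existence and continuation of solutions, and it needs fewer hypotheses. The second concerns the broader assertion in the abstract of \cite{garg2026}, that GAS alone permits a fixed-time stable scaling. The theorems of that paper assume more than GAS. We prove the broader assertion directly, and show by an example that it fails if the scaled field must be continuous.

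Section \ref{sec:prelim} fixes the terminology and Section \ref{sec:length} proves the length estimate. Section \ref{sec:scaled} reads off the theorems of \cite{garg2026} and then treats general GAS systems. Section \ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:prelim}
\textit{Notations}: We write $\mathbb R_+=[0,\infty)$, $\|\cdot\|$ for the Euclidean norm, and $\nabla f$ for the Jacobian matrix of $f$.

The unscaled system is
\begin{align}\label{eq:sys}
\dot x=f(x),\qquad x(0)=x_0,
\end{align}
where $f:\mathbb R^n\to\mathbb R^n$ is continuous and vanishes exactly at the origin. Solutions are taken forward in time, on their maximal interval of existence. We use two textbook facts about a continuous vector field on $\mathbb R^n$ \cite[Chapter II]{hartman1964}.
\begin{itemize}
\item A solution exists from every initial condition, and a bounded solution is defined on all of $\mathbb R_+$.
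\item If solutions are unique and defined on $\mathbb R_+$, then the state at any fixed time depends continuously on $x_0$.
\end{itemize}
The second fact is needed only for Theorem \ref{thm:general}.

\begin{Definition}
The origin is called
\begin{enumerate}
\item stable, if for each $\epsilon>0$ there is $\delta>0$ such that every solution with $\|x_0\|<\delta$ satisfies $\|x(t)\|<\epsilon$ throughout;
\item GAS, if it is stable and every solution is defined on $\mathbb R_+$ and tends to $0$;
\item FTS, if it is GAS and $T(x_0)<\infty$ for all $x_0$, where the settling time $T(x_0)\in[0,\infty]$ is the infimum of the $t\ge0$ such that every solution from $x_0$ vanishes on $[t,\infty)$;
\item FxTS, if it is FTS and $\sup_{x_0}T(x_0)<\infty$.
\end{enumerate}
\end{Definition}

\section{A length estimate for FTS and FxTS}\label{sec:length}
Let $\phi:\mathbb R_+\to\mathbb R_+$ be continuous and vanish exactly at $0$. Moving in the direction of $f$ with speed $\phi(\|f\|)$ gives the system
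\begin{align}\label{eq:speed}
\dot x=\begin{cases}
\phi(\|f(x)\|)\,\dfrac{f(x)}{\|f(x)\|} & x\neq0,\\
0 & x=0,
\end{cases}
\end{align}
whose right-hand side is continuous. The following result contains the whole argument.

\begin{Theorem}\label{thm:length}
Let $f$ be continuously differentiable, and suppose that for some $\mu>0$,
\begin{align}\label{eq:diss}
f(x)^T\nabla f(x)f(x)\le-\mu\|f(x)\|^2\qquad\forall x\ne0.
\end{align}
Then the origin is GAS for \eqref{eq:speed}, and
\begin{align}\label{eq:T}
T(x_0)\le\frac1\mu\int_0^{\|f(x_0)\|}\frac{d\rho}{\phi(\rho)}.
\end{align}
In particular, it is FTS if $1/\phi$ is integrable on $(0,1)$, and FxTS if $1/\phi$ is integrable on $(0,\infty)$.
\end{Theorem}

\begin{proof}
Take any solution of \eqref{eq:speed} and put $r(t)=\|f(x(t))\|$. Wherever $r>0$, the chain rule and \eqref{eq:diss} give
\begin{align}\label{eq:key}
-\dot r=-\frac{f^T(\nabla f)f}{r^2}\,\phi(r)\ \ge\ \mu\,\phi(r)=\mu\|\dot x\|.
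\end{align}
So the continuous function $r\ge0$ never increases, and a solution that reaches the origin stays there. Integrating \eqref{eq:key},
\begin{align}\label{eq:length}
\|x(t)-x_0\|\le\int_0^t\|\dot x(s)\|\,ds\le\frac{\|f(x_0)\|}{\mu}.
\end{align}
Thus the solution is bounded, exists on $\mathbb R_+$, and has finite length, so it has a limit. The origin is stable by \eqref{eq:length}, since $f(x_0)\to0$ as $x_0\to0$. Dividing \eqref{eq:key} by $\phi(r)$ before integrating gives instead
\begin{align*}
\mu t\le\int_{r(t)}^{r(0)}\frac{d\rho}{\phi(\rho)}\qquad\text{as long as }r(t)>0.
\end{align*}
This proves \eqref{eq:T}. It also prevents $r$ from staying above a positive constant, so the limit of $x(t)$ is a zero of $f$, that is, the origin.
\end{proof}

\begin{Remark}\label{rem:sharp}
For $f(x)=-\mu x$, equality holds in \eqref{eq:key} and hence in \eqref{eq:T}. Therefore neither the bound nor the two integrability conditions can be improved for the class \eqref{eq:diss}. Also, letting $t\to\infty$ in \eqref{eq:length} gives $\|f(x_0)\|\ge\mu\|x_0\|$. Radial unboundedness of $\|f\|$, which the Lyapunov argument takes as a hypothesis, is thus a by-product of the proof.
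\end{Remark}

\section{Stability analysis for scaled dynamics}\label{sec:scaled}
Two scalings of \eqref{eq:sys} are studied in \cite{garg2026}. For $x\neq0$ they read
\begin{align}\label{eq:sum}
\dot x=\left(\|f(x)\|^{-p}+\|f(x)\|^{-q}\right)f(x)
\end{align}
and
\begin{align}\label{eq:piece}
\dot x=\begin{cases}
c\,\|f(x)\|^{-\alpha}f(x) & \|f(x)\|\le1,\\
c\,\|f(x)\|^{-\beta}f(x) & \|f(x)\|>1,
\end{cases}
\end{align}
with $\dot x=0$ at the origin. Here $p,\alpha\in(0,1)$, $q,\beta<0$ and $c>0$. The next statement contains Theorems 4 and 5 of \cite{garg2026}.

\begin{Theorem}\label{thm:main}
Let $f$ be continuously differentiable, let $H=-(\nabla f+\nabla f^T)$, and let $\lambda_0>0$. Suppose that at each $x\ne0$,
\begin{itemize}
\item[(i)] every eigenvalue of $H(x)$ is at least $\lambda_0$; or
\item[(ii)] every nonzero eigenvalue of $H(x)$ is at least $\lambda_0$, and $f(x)$ is orthogonal to $\ker H(x)$.
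\end{itemize}
Then the origin is GAS for \eqref{eq:sys}, and it is FxTS for \eqref{eq:sum} and \eqref{eq:piece}, with settling times at most
\begin{align*}
\frac{2}{\lambda_0}\left(\frac1p+\frac1{|q|}\right)
\quad\text{and}\quad
\frac{2}{c\lambda_0}\left(\frac1\alpha+\frac1{|\beta|}\right),
\end{align*}
respectively.
\end{Theorem}

\begin{proof}
In either case $f(x)$ lies in the span of the eigenvectors of the symmetric matrix $H(x)$ with eigenvalues at least $\lambda_0$. Hence $f^THf\ge\lambda_0\|f\|^2$, which is \eqref{eq:diss} with $\mu=\lambda_0/2$. Systems \eqref{eq:sys}, \eqref{eq:sum} and \eqref{eq:piece} are \eqref{eq:speed} with $\phi(\rho)$ equal to
\begin{align*}
\rho,\qquad \rho^{1-p}+\rho^{1-q},\qquad c\max\{\rho^{1-\alpha},\rho^{1-\beta}\},
\end{align*}
so Theorem \ref{thm:length} applies to all three. For the second,
\begin{align*}
\int_0^\infty\!\frac{d\rho}{\phi(\rho)}\le\int_0^1\!\rho^{p-1}d\rho+\int_1^\infty\!\rho^{q-1}d\rho=\frac1p+\frac1{|q|}.
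\end{align*}
For the third, the same splitting gives $(1/\alpha+1/|\beta|)/c$.
\end{proof}

\begin{Remark}
Several assumptions of \cite{garg2026} were not needed: the growth conditions at infinity, the constant dimension of $\ker H$, and, for \eqref{eq:piece}, the gradient structure of $f$ and the special value of $c$. (Theorem 5 there uses $H/2$, which only rescales $\lambda_0$.) Uniqueness of solutions, imported there from \cite{garg2023}, was not needed either, since the proof applies to every solution. It does hold, by Lemma \ref{lem:time} below.

The bound stated for \eqref{eq:sum} equals the one obtained in \cite{garg2026}. The substitution $u=\rho^{p-q}$ turns $\int_0^\infty d\rho/\phi(\rho)$ into Euler's beta integral, and improves the bound to
\begin{align*}
T(x_0)\le\frac{2\pi}{\lambda_0(p-q)\sin\frac{\pi p}{p-q}}.
\end{align*}
This constant is optimal by Remark \ref{rem:sharp}. Exact evaluations of this kind for scalar systems appear in \cite{aldana2018}.
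\end{Remark}

\begin{Remark}
In \cite{garg2026}, condition (ii) is phrased for a positive semidefinite $H$ in terms of its eigenvalue $0$ and a bound $\lambda_2(H)\ge\lambda_0$ on the second smallest eigenvalue. The proof there uses it, as we do, to mean that all nonzero eigenvalues are at least $\lambda_0$. A bound on $\lambda_2$ alone would not suffice for a nonsingular $H$. Indeed, $f(x)=-(\operatorname{arsinh}x_1,\,x_2)$ has $H$ positive definite and $\lambda_2(H)=2$. Yet the solution of \eqref{eq:sum} from $(a,0)$, $a>0$, has speed at most $\phi(\operatorname{arsinh}a)=o(a)$, so its settling time is unbounded as $a\to\infty$.
\end{Remark}

The proof of the theorems of \cite{garg2026} is now complete. We turn to the separate question of what GAS gives by itself. From here on, $f$ need only be continuous, and, as in \cite{garg2026}, system \eqref{eq:sys} is assumed to have a unique solution $y(\cdot\,;x_0)$ on $\mathbb R_+$ for each $x_0$. For a continuous gain $\sigma:\mathbb R^n\setminus\{0\}\to(0,\infty)$, consider
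\begin{align}\label{eq:gain}
\dot x=\begin{cases}\sigma(x)f(x) & x\ne0,\\ 0 & x=0.\end{cases}
\end{align}
This field may be unbounded near the origin. By a solution we therefore mean a continuous curve that satisfies \eqref{eq:gain} whenever $x(t)\ne0$, a notion that includes all classical solutions. The following change of time is standard (compare \cite{garg2023,murray2019,aldana2019}), and we include its proof.

\begin{Lemma}\label{lem:time}
If the origin is GAS for \eqref{eq:sys}, then \eqref{eq:gain} has unique solutions, the origin is GAS for \eqref{eq:gain}, and its settling time is
\begin{align}\label{eq:clock}
T(x_0)=\int_0^{s^*}\frac{ds}{\sigma(y(s;x_0))},
\end{align}
where $s^*=\inf\{s\ge0\mid y(s;x_0)=0\}\in[0,\infty]$.
\end{Lemma}

\begin{proof}
Let $x_0\ne0$ and write $y=y(\cdot\,;x_0)$. Put $\tau(s)=\int_0^s du/\sigma(y(u))$ for $s<s^*$, and let $\tau^*$ be the integral in \eqref{eq:clock}. Set $x=y\circ\tau^{-1}$ on $[0,\tau^*)$ and $x=0$ afterwards. This is a solution, by the chain rule and because $y(s)\to0$ as $s\to s^*$.

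Let $z$ be any solution from $x_0$, and put $\theta(t)=\int_0^t\sigma(z(u))\,du$ before the first zero of $z$. Then $z\circ\theta^{-1}$ solves \eqref{eq:sys}, so it agrees with $y$. Hence $(\theta^{-1})'=1/\sigma(y)=\tau'$, and $z=x$ up to that zero.

Finally, no solution leaves the origin. If $z(a)=0$ and $z\ne0$ on $(a,b]$, then by the previous paragraph $z(b)$ lies on the forward orbit of $z(t)$ under \eqref{eq:sys} for every $t\in(a,b)$. Letting $t\downarrow a$ contradicts stability. So solutions are unique and trace the orbits of \eqref{eq:sys}, which gives GAS and $T(x_0)=\tau^*$.
\end{proof}

\begin{Theorem}\label{thm:general}
Let the origin be GAS for \eqref{eq:sys}, and let $T_M>0$. There is a continuous $\gamma:(0,\infty)\to(0,\infty)$ such that the origin is FxTS for \eqref{eq:gain} with $\sigma(x)=\gamma(\|x\|)$, and $T(x_0)\le T_M$ for all $x_0$.
\end{Theorem}

\begin{proof}
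For $k\in\mathbb Z$, let $A_k=\{x\mid 2^k\le\|x\|\le2^{k+1}\}$. By stability, there is an open ball $B$ about the origin from which no solution of \eqref{eq:sys} reaches $A_k$. The open sets $\{x_0\mid y(j;x_0)\in B\}$, $j=1,2,\dots$, cover the compact set $A_k$, so the first $N_k$ of them do, for some $N_k\ge1$. A solution of \eqref{eq:sys} that is in $A_k$ at time $s$ is therefore never there after time $s+N_k$. Hence it spends total time at most $N_k$ in $A_k$.

Put $m_k=3\cdot2^{|k|}N_k/T_M$. Define $\gamma(2^k)=\max\{m_{k-1},m_k\}$ and interpolate linearly, so that $\sigma\ge m_k$ on $A_k$. By Lemma \ref{lem:time}, the origin is GAS for \eqref{eq:gain}, and
\[
T(x_0)\le\sum_{k\in\mathbb Z}\frac{N_k}{m_k}=\frac{T_M}{3}\sum_{k\in\mathbb Z}2^{-|k|}=T_M.\qedhere
\]
\end{proof}

\begin{Remark}
The compactness step is the classical argument for uniform attractivity. A fixed-time gain can also be built from Kurzweil's converse Lyapunov theorem \cite{kurzweil1963}, so we claim no priority for the existence of such a gain. The proof above avoids that theorem.
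\end{Remark}

\begin{Remark}
The scaled field in Theorem \ref{thm:general} cannot always be bounded near the origin. In the plane, take $f(x)=Jx-\|x\|^2x$, where $J$ is the rotation by $\pi/2$. For $x_0\ne0$ we have $\|y(s;x_0)\|=(\|x_0\|^{-2}+2s)^{-1/2}$, so the origin is GAS. Since $\|f(x)\|\ge\|x\|$, every nonzero orbit has infinite length, and cannot be traversed in finite time at bounded speed. By Lemma \ref{lem:time}, no locally bounded scaling of this $f$ is FTS. This applies to \eqref{eq:sum} and \eqref{eq:piece}, so the hypothesis on $H$ in Theorem \ref{thm:main} cannot be replaced by GAS, even for a polynomial field with radially unbounded norm.
\end{Remark}

\section{Conclusions}\label{sec:concl}
The scaling theorems of \cite{garg2026} follow from the single inequality \eqref{eq:key}. One integration bounds the length of a trajectory and gives stability, and another bounds its duration. The choice of scaling enters only through a scalar integral, which gives the optimal settling-time bound. Under GAS alone a fixed-time stable scaling still exists, but orbits of infinite length can force the scaled field to be unbounded. A natural next step is to look for a similar length estimate for discretizations and for non-smooth fields.

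\end{document}
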